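Claude

*Autonomous unpublished manuscript*

Probability Theory/Statistics

# Sharp second-order minimax risk in the uniform norm for distribution function estimation under random censorship

**Abstract**

Smoothing the Kaplan–Meier estimator leaves the first-order behaviour of its uniform error unchanged. We determine what can be gained at second order. Suppose that, on an interval $[0,T]$ short of the end of follow-up, the lifetime density lies between two positive bounds and in a Sobolev ball of integer order $r\geqslant1$, and that the censoring law is fixed and smooth. Then the largest reduction of the expected uniform error that any estimator can guarantee is
$$(\kappa_r\Theta+o(1))\,n^{-(r+1)/(2r+1)}.$$
We give a formula for $\Theta$, and identify the universal constant $\kappa_r$ as the value of a game played on a three-dimensional Bessel process. For complete samples from such densities on $[0,T]$, we obtain the second term of the Dvoretzky–Kiefer–Wolfowitz minimax risk. The bound is attained by nonlinear filters. Smoothing with a fixed compactly supported kernel and a deterministic vanishing bandwidth does not even reach its order.

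**Résumé**

**Risque minimax exact au second ordre en norme uniforme pour l'estimation d'une fonction de répartition sous censure.** Pour des densités encadrées et appartenant à une boule de Sobolev, avec une loi de censure régulière, nous donnons un équivalent du meilleur gain possible sur l'estimateur de Kaplan–Meier, en norme uniforme sur un intervalle compact. Ce gain est réalisé par des filtres non linéaires.

## Version française abrégée

L'estimateur de Kaplan–Meier et sa version lissée obéissent à la même loi de Chung–Smirnov. Pour les départager en norme uniforme, il faut passer au second ordre. Sous les conditions de la Section 2, le Théorème 2.1 donne le terme du second ordre optimal parmi tous les estimateurs, avec sa constante. Ce terme est gouverné par le comportement du processus limite près de son maximum. La Proposition 2.3 montre que le lissage par convolution, à fenêtre déterministe, n'en atteint pas l'ordre.

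## 1. Introduction

Let $X_1,\dots,X_n$ be independent lifetimes with distribution function (df) $F$, and let $C_1,\dots,C_n$ be an independent sample of censoring times with df $G$. One observes $Z_i=\min\{X_i,C_i\}$ and $\delta_i=\mathbb 1_{\{X_i\leqslant C_i\}}$. With $N(t)=\sum_i\delta_i\mathbb 1_{\{Z_i\leqslant t\}}$ and $Y(t)=\sum_i\mathbb 1_{\{Z_i\geqslant t\}}$, the Kaplan–Meier [13] estimator (KME) and its smoothed version are
$$\widehat F_n(t)=1-\prod_{s\leqslant t}\Big(1-\frac{\Delta N(s)}{Y(s)}\Big),\qquad \dot F_n(t)=\int K(u)\,\widehat F_n(t-a_nu)\,du.\tag{1}$$

Ould-Saïd and Yazourh-Benrabah [18] showed that, for smooth $F$ and suitable $a_n$, these two estimators obey the same Chung–Smirnov law. For complete samples this goes back to Winter [22] and Degenhardt [6]; see also Mason and Swanepoel [17]. No first-order improvement is to be expected, since $\widehat F_n$ is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz [9], Wellner [21]).

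The case for smoothing has therefore been made at second order, and under quadratic loss. Reiss [19], Falk [10], Lemdani and Ould-Saïd [15], and Berg and Politis [4] computed the deficiency of the unsmoothed estimator. Golubev and Levit [11] found the second-order minimax risk for complete samples, with its exact constant.

We solve the corresponding problem for the uniform norm, which is the loss used in [9] and [18]. Its second-order term comes from a small random neighbourhood of the point where the error is largest. This changes the rate, the nature of the constant, and the kind of estimator that is optimal.

## 2. Result

Fix $T,L>0$, an integer $r\geqslant1$, and continuous functions $0<\underline f<\overline f$ on $[0,T]$. Write $\|\cdot\|$ and $\|\cdot\|_2$ for the uniform and $L^2$ norms on $[0,T]$, and put
$$\alpha=\frac1{4r+2},\qquad h=n^{-2\alpha}.$$
Let $\mathcal F$ be the set of df's with $F(0)=0$ that have on $[0,T]$ a density $f$ in the Sobolev space $H^r$ satisfying
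$$\underline f\leqslant f\leqslant\overline f,\qquad \|f^{(r)}\|_2^2\leqslant L.\tag{2}$$
We treat two models.

**(A)** *Censored data.* Here $\int_0^T\overline f<1$, and $G$ is fixed, of class $C^{r+1}$ on $[0,T]$, with $G(T)<1$.

**(B)** *Complete data.* Here $G=0$ and $\mathcal F$ is restricted by $F(T)=1$, so $\widehat F_n$ is the empirical df.

We assume that some member of $\mathcal F$ is *interior*, meaning that all inequalities in (2) are strict. Convergence in $\mathcal F$ means uniform convergence of the densities on $[0,T]$. This makes $\mathcal F$ compact.

In (A), put $\lambda=f/(1-F)$, $y=(1-F)(1-G)$ and $\mathcal A_Fz=(1-F)z$. In (B), put $\lambda=f$, $y=1$ and $\mathcal A_Fz=z-z(T)F$. With $B$ a Brownian motion, the limit process and its local variance are
$$V_F=\mathcal A_F\Big(\int_0^{\cdot}\sqrt{\lambda/y}\,dB\Big),\qquad \sigma^2=\frac f{1-G}.$$
By the strong approximations of Komlós, Major and Tusnády [14] and Major and Rejtő [16], there are couplings such that
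$$\sup_{F\in\mathcal F}\mathbb E\big\|\sqrt n(\widehat F_n-F)-V_F\big\|=O(n^{-1/2}\log^2n).\tag{3}$$
Using the same $B$ for two members of $\mathcal F$, Doob's inequality gives
$$\mathbb E\|V_{F_1}-V_{F_2}\|\leqslant C\|f_1-f_2\|.\tag{4}$$
The maximizer $\tau$ of $|V_F|$ has a density $p_F$ (Lemma 2.4). Define
$$\Theta_{F,G}=\Big(\int_0^T\big(p_F\,\sigma^{1+2\alpha}\big)^{1/(1+\alpha)}dt\Big)^{1+\alpha},\qquad \Theta=\inf_{F\in\mathcal F}\frac{\Theta_{F,G}}{\big(L-\|f^{(r)}\|_2^2\big)^{\alpha}}.$$

We now define $\kappa_r$. Let $\mathcal X$ be $C(\mathbb R)$ modulo polynomials of degree at most $r$. For a shift-invariant law $\nu$ on $\mathcal X$ and $g\sim\nu$, let $e(\nu)=\mathbb E\int_0^1(g^{(r+1)})^2\in[0,\infty]$. A *filter* is a bounded function $d$ on $\mathcal X$ that is Lipschitz for the uniform norm on some compact interval.

Let $R$ be a two-sided three-dimensional Bessel process with $R(0)=0$, and let $\omega$ be a fair sign, with $g,R,\omega$ independent. Set
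$$\Gamma(d,\nu)=\mathbb E\inf_{s\in\mathbb R}\Big\{R(s)+\omega\,d\big((g-\omega R)(s+\cdot)\big)\Big\},$$
$$\Gamma^*(\nu)=\sup_d\Gamma(d,\nu),\qquad \kappa_r=\inf_{e(\nu)\leqslant1}\Gamma^*(\nu).$$
The *gain* of an estimator $F_n^*$ is
$$\Delta_n(F_n^*,F)=\mathbb E_F\|\widehat F_n-F\|-\mathbb E_F\|F_n^*-F\|.$$

**Theorem 2.1.** *In both models, $\kappa_r$ and $\Theta$ are positive and finite, and*
$$\lim_{n\to\infty}n^{(r+1)/(2r+1)}\sup_{F_n^*}\ \inf_{F\in\mathcal F}\Delta_n(F_n^*,F)=\kappa_r\Theta,$$
*where the supremum is over all estimators.*

In (B), $\mathbb E\|V_F\|=\sqrt{\pi/2}\,\log2$ for every $F$. Hence (3) yields the following.

**Corollary 2.2.** *In model (B),*
$$\inf_{F_n^*}\sup_{F\in\mathcal F}\mathbb E_F\|F_n^*-F\|=\frac{\sqrt{\pi/2}\,\log2}{\sqrt n}-\frac{\kappa_r\Theta+o(1)}{n^{(r+1)/(2r+1)}}.$$

**Proposition 2.3.** *Let $K$ be integrable and supported in $[-1,1]$, with $\int K=1$, and let $a_n\to0$ be deterministic. In both models, any estimator $F_n^*$ equal to $\dot F_n$ on $[a_n,T-a_n]$ satisfies, for large $n$,*
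$$\inf_{F\in\mathcal F}\Delta_n(F_n^*,F)\leqslant Cn^{-1/2-3/(12r+4)}=o\big(n^{-(r+1)/(2r+1)}\big).$$

**Remarks.**

1. By (3), the optimal gain is worth a number of observations of order $n^{1-\alpha}$. For $r=1$ this deficiency is $n^{5/6}$, against $n^{2/3}$ under quadratic loss.
2. Narrowing the band in (2) gives the local minimax constant at any $F$ with $\|f^{(r)}\|_2^2<L$.
3. For each $\varepsilon>0$ we construct an estimator that attains $\kappa_r\Theta-\varepsilon$ and is surely within $O(n^{-1/2-\alpha})$ of the KME. It therefore has the same Chung–Smirnov law.
4. Estimators may depend on $\mathcal F$ and $G$. We do not know a closed form for $\kappa_r$.

The proofs rest on the shape of $V=V_F$ near $\tau$. For Brownian motion this was used by Asmussen, Glynn and Pitman [2]. Extend $V$ by constants outside $[0,T]$, let $\omega$ be the sign of $V(\tau)$, and put
$$R^a(s)=\frac{\|V\|-\omega V(\tau+as)}{\sigma(\tau)\sqrt a}.$$

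**Lemma 2.4.** *(i) The point $\tau$ is a.s. unique and has a density. The sign $\omega$ is fair and independent of $(\tau,R^a)$. For each $A$, $\sup_{a\leqslant1}\mathbb E\sup_{|s|\leqslant A}R^a(s)^2<\infty$.*

*(ii) Let $F_k\to F$ and $a_k\to0$. Then $p_{F_k}\to p_F$ in $L^1$. For $V=V_{F_k}$, the conditional law of $R^{a_k}$ given $\tau$ converges weakly, in probability, to the law of $R$. Moreover, for every $b$,*
$$\lim_{A\to\infty}\limsup_k\mathbb P\Big(\sup_{|t-\tau|\geqslant Aa_k}|V(t)|\geqslant\|V\|-b\sqrt{a_k}\Big)=0.$$

**Proof.** Use $\int_0^t\sigma^2$ as time and rescale to $[0,1]$. In (B) we get a Brownian bridge, whose law on each $[0,1-\varepsilon]$ is equivalent to Wiener measure. In (A) we get a Brownian motion with a linear drift whose coefficient depends continuously on $f$. Its Girsanov density is continuous in $f$ in probability, hence in $L^1$. It lies in $L^p$ for some $p>1$, because its logarithm is a quadratic Gaussian functional.

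Given the location of the maximum of a Brownian motion, the two branches seen from it are independent meanders [7]. A standard meander has the square-integrable density $\sqrt{\pi/2}/R(1)$ with respect to the Bessel law [12].

Thus $\tau$ is unique and has a density, and given $\tau$ the branches near it are absolutely continuous with respect to $R$. The germ $\sigma$-field of $R$ at $0$ is trivial, so their density on $[-\varepsilon,\varepsilon]$ tends to $1$ in $L^1$ as $\varepsilon\to0$. Scaling and transience of $R$ now give (ii), since the time changes converge in $C^1$.

The assertion about $\omega$ follows from the symmetry $V\mapsto-V$. The moment bound follows from Hölder's inequality in (A). In (B), the bridge seen cyclically from its maximum is a Brownian excursion [20], that is, the norm of a three-dimensional bridge. ∎

In particular, $\Theta_{F,G}$ is continuous and positive on $\mathcal F$, so $0<\Theta<\infty$.

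### Proof of Theorem 2.1: upper bound on the risk

*Step 1. The filter.* The sets $\{e\leqslant c\}$ are weakly compact by Rellich's theorem. The function $\Gamma$ is continuous and affine in $\nu$, and concave in $d$. Brownian scaling gives
$$\inf_{e(\nu)\leqslant c}\Gamma^*(\nu)=\kappa_rc^{-\alpha}.\tag{5}$$

To see that $\kappa_r>0$, let $d_0(z)$ be the $(r+1)$th forward difference of $z$ at $0$, truncated symmetrically at a high level. Since $\mathbb ER(s)$ is proportional to $\sqrt s$ for $s\geqslant0$, we have $\mathbb Ed_0(R)\neq0$. If $\nu_0$ is the point mass at $0$, bounded convergence gives
$$\Gamma(td_0,\nu_0)=-t\,\mathbb Ed_0(R)+o(t),\qquad t\to0.$$
So some filter has $\Gamma$ bounded below by a positive number near $\nu_0$. By compactness this holds on $\{e\leqslant c\}$ for small $c$, and (5) gives $\kappa_r>0$.

Fix a finite $\kappa\in(0,\kappa_r]$. We use the lopsided minimax theorem [3, Ch. 6, §2]: infimum and supremum commute for a function that is concave in the maximizing variable, and convex and lower semicontinuous in the minimizing one, provided one of its sections in the latter has compact sublevel sets.

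Apply it to $\Gamma+\kappa\alpha e$, with the section $d=0$. Since $c^{-\alpha}+\alpha c\geqslant1+\alpha$, for each $\varepsilon>0$ there is a filter $d$ with
$$\Gamma(d,\nu)\geqslant\kappa(1+\alpha)-\kappa\alpha\,e(\nu)-\varepsilon\qquad\text{for all }\nu.\tag{6}$$

*Step 2. The bandwidth.* Fix $F_0\in\mathcal F$, with local variance $\sigma^2$, and fix $L',\varepsilon'>0$. There is a smooth $a_0>0$ such that $q=\sigma^2a_0^{-2r-1}$ satisfies
$$\int q=L',\qquad\int\Big|p_{F_0}\sigma\sqrt{a_0}-\Theta_{F_0,G}\,L'^{-1-\alpha}q\Big|\leqslant\varepsilon'.\tag{7}$$
Indeed, $\sigma\sqrt{a_0}=\sigma^{1+2\alpha}q^{-\alpha}$, so the second integrand vanishes for the function $q_*\propto(p_{F_0}\sigma^{1+2\alpha})^{1/(1+\alpha)}$ of mass $L'$. Add a small constant to $q_*$, approximate in $L^{1+\alpha}$ while keeping a positive lower bound, and renormalize. Put $a=ha_0$.

*Step 3. An estimator near $F_0$.* Take $L'>L-\|f_0^{(r)}\|_2^2$. Let $\overline F_n$ interpolate $\widehat F_n$ linearly at the points $kT/n$. With $a$ and $\sigma$ evaluated at $t$, define
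$$F_n^*(t)=\widehat F_n(t)-\sigma\sqrt{a/n}\;d\Big(\frac{(\overline F_n-F_0)(t+a\,\cdot)}{\sigma\sqrt{a/n}}\Big).$$
The correction is set to zero when the filter would use points outside $[0,T]$.

Let $F_n\to F_0$ in $\mathcal F$. Then $f_n^{(r)}\to f_0^{(r)}$ weakly, so $\|f_n^{(r)}-f_0^{(r)}\|_2^2\leqslant L'$ eventually. Extend $F_n-F_0$ by its Taylor polynomials of degree $r$ at the endpoints, and put
$$g_{n,t}=\frac{(F_n-F_0)(t+a\,\cdot)}{\sigma\sqrt{a/n}}.$$
Since $g_{n,t}^{(r+1)}(s)=q(t)^{-1/2}(f_n-f_0)^{(r)}(t+as)$, the pair $(t,g_{n,t})$ is tight in $[0,T]\times\mathcal X$ when $t$ is uniform.

Pass to a convergent subsequence, and let $\nu_t$ be the conditional law given $t$ in the limit, as in Alberti and Müller [1]. For fixed $s$, the map $t\mapsto t+a(t)s$ tends to the identity in $C^1$. This change of variable shows that almost every $\nu_t$ is shift-invariant. Together with lower semicontinuity, it also gives
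$$\int q(t)\,e(\nu_t)\,dt\leqslant L'.$$

The variable $n^{1/2+\alpha}(\|\widehat F_n-F_n\|-\|F_n^*-F_n\|)$ is bounded. By (3) and Lemma 2.4, it converges in law to
$$(\sigma\sqrt{a_0})(\tau)\,\inf_s\big\{R(s)+\omega\,d\big((g-\omega R)(s+\cdot)\big)\big\},$$
where $g\sim\nu_\tau$ given $\tau$, and $(R,\omega)$ is independent of $(\tau,g)$. By (6) and (7), the mean of this limit is
$$\int p_{F_0}\sigma\sqrt{a_0}\;\Gamma(d,\nu_t)\,dt\geqslant(\kappa-\varepsilon)\,\Theta_{F_0,G}L'^{-\alpha}-\varepsilon'\sup|d|.$$

*Step 4. Patching.* The sequence $F_n$ was arbitrary. So, given $\varepsilon>0$, each $F_0$ has a neighbourhood on which one such estimator satisfies $n^{1/2+\alpha}\Delta_n\geqslant\kappa\Theta-\varepsilon$ for all large $n$.

Take a finite subcover, with estimators $F_{n,i}^*$, and a subordinate partition of unity $(\phi_i)$, extended continuously to $C[0,T]$. By (3), difference quotients of $\overline F_n$ with step $n^{-1/4}$ give a uniformly consistent estimator $\hat f_n$ of $f$. Use $\sum_i\phi_i(\hat f_n)F_{n,i}^*$.

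All corrections are $O(n^{-1/2-\alpha})$, so replacing $\phi_i(\hat f_n)$ by $\phi_i(f)$ changes the risk by $o(n^{-1/2-\alpha})$. By convexity of the norm, the lower limit in the theorem is at least $\kappa_r\Theta$.

### Proof of Theorem 2.1: lower bound on the risk

*Step 5. A Gaussian problem on a window.* Let $\psi$ be a Daubechies wavelet of class $C^{r+1}$ with at least $r+1$ vanishing moments, and let $\ell\geqslant1$. Call $\psi_\iota=\ell_\iota^{-1/2}\psi(\cdot/\ell_\iota-k)$, $k\in\mathbb Z$, *fine* if $\ell_\iota\in\{\ell,\ell/2,\dots\}$. Let $\bar\psi_\iota$ be its compactly supported primitive, and let $\Pi$ project onto the orthogonal complement of the fine wavelets. Put
$$Pz(s)=-\int z\,\big(\Pi\mathbb 1_{(-\infty,s]}\big)',\qquad Qz=z-Pz=\sum_{\iota\text{ fine}}\Big(\int\psi_\iota\,dz\Big)\bar\psi_\iota.$$
Then $(Pz)'=\Pi z'$, and $|Qz(s)|$ is at most $C$ times the oscillation of $z$ on $[s-C\ell,s+C\ell]$. For an interval $I$, let $Q_I$ retain only the wavelets supported in $I$.

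Let $x$ be uniform on $I$ and independent of $(R,\omega)$. Put $\rho=P[R(\cdot-x)]$. For an interval $J\subset I$ and a bounded function $\eta$, define
$$\mathcal E_J(\eta)=\mathbb E\Big[\sup_J(\omega\eta-\rho)\,\Big|\,x\in J\Big].$$
This functional is even, convex, $1$-Lipschitz, and invariant under addition of constants. Evaluating at $x$ gives $\mathcal E_J\geqslant-C(\ell)$.

If $\chi$ is nondecreasing and $1$-Lipschitz, then
$$\mathcal E_J(\chi\circ\eta)\leqslant\mathcal E_J(\eta).\tag{8}$$
Indeed, let $x^*$ minimize $\rho$ on $J$. Then $\sup_J\{\omega(\eta-\eta(x^*))-\rho\}$ cannot increase when $\chi$ is applied to $\eta$, and the subtracted term has mean zero.

The following lemma is the main step. It says that arbitrary procedures on a window do no better than bounded filters.

**Lemma 2.5.** *Let $e(\nu)\leqslant1$ and $\varepsilon>0$. For every large $\ell$, there are $I=[0,4^k\ell]$ and a random finite sum $\gamma=\sum\gamma_\iota\bar\psi_\iota$ over fine wavelets supported in $I$, taking finitely many values, such that*
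$$\mathbb E\int_I(\gamma^{(r+1)})^2\leqslant(1+\varepsilon)|I|,\qquad \mathbb E\,\mathcal E_I(\hat\gamma-\gamma)\geqslant-\Gamma^*(\nu)-\varepsilon$$
*for every estimator $\hat\gamma$ based on $\gamma+Q_IW$, where $W$ is an independent Brownian motion.*

**Proof.** We first work with $\gamma=Q_Ig$, where $g\sim\nu$.

*(a) Energy.* Since $\Pi$ reproduces polynomials of degree $r$, the function $(Pg)^{(r+1)}$ is a local average of $g^{(r+1)}$ against a bounded kernel of integral $1$, dilated by $\ell$. By the spectral theorem it converges in $L^2$, as $\ell\to\infty$, to the invariant part of $g^{(r+1)}$. So the mean energy of $Qg$ per unit length is at most $1+o(1)$.

The functions $Q_Ig$ and $Qg$ agree on $I$ except within $C\ell$ of its ends. There the wavelet characterization of $H^r$ bounds the mean energy of $Q_Ig$ by $C\ell$. This proves the first inequality for large $\ell$ and $k$.

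*(b) A good procedure varies slowly.* Interpolating on a fine grid, we may take $\hat\gamma$ continuous. Write
$$\xi=Q_IW,\qquad\eta=\hat\gamma-\gamma=\xi-D,$$
so that $D$ is a function of the data. We may assume $\mathbb E\,\mathcal E_I(\eta)\leqslant0$. Take $(x,R,\omega)$ independent of $(g,W)$, and fix $\delta\in(0,1/2)$. Below, $C$ does not depend on $\delta$ or $k$, and $o(1)$ refers to $k\to\infty$, uniformly in $\hat\gamma$.

Set $S=\sup_I(|\eta-\eta(x)|-\rho)_+$. Then $S\leqslant\sum_\pm\sup_I(\pm\eta-\rho)+2|\rho(x)|$, so $\mathbb ES\leqslant C$. For $j\geqslant0$, let $b_j=\delta2^{j/4}$ and
$$A_j=\big\{s\in[2^j,2^{j+1}]:\ x+s\in I,\ |\eta(x+s)-\eta(x)|\geqslant3b_j\big\}.$$

Condition on $(x,\eta)$. The expected time that $R$ spends below $b_j$ during $A_j$ is at least $c|A_j|b_j^32^{-3j/2}$. From any starting point, its expected total time below $b_j$ is at most $Cb_j^2$. By the strong Markov property, $R\leqslant b_j$ somewhere on $A_j$ with probability at least $c|A_j|b_j2^{-3j/2}$.

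On that event $S\geqslant b_j$, unless $|\rho(x+\cdot)-R|$ exceeds $b_j$ on $[2^j,2^{j+1}]$. The latter has probability at most $C_\delta2^{-j}$. Since the $b_j$ grow geometrically, $S\geqslant c\sum_jb_j\mathbb 1_{\{S\geqslant b_j\}}$. Therefore
$$\sum_j2^{-j}\,\mathbb E|A_j|\leqslant C_\delta.$$

Split $I$ into blocks $J$ of length $2^i\ell$. Let $x'$ be uniform in the block containing $x$, and let $u_i=\mathbb P(|\eta(x')-\eta(x)|>3\delta|J|^{1/4})$. Then
$$u_i\leqslant\frac2{|J|}\Big(1+\sum_{2^j\leqslant|J|}\mathbb E|A_j|\Big),$$
so $\sum_iu_i\leqslant C_\delta$. Choose $i\in[k,2k]$ with $u_i\leqslant C_\delta/k$, and put $b=5\delta|J|^{1/4}$.

Let $c_J$ be a median of $D$ on $J$. As $\xi(x)$ is tight, for the block containing $x$ we have $|D(x)-c_J|\leqslant4b/5$ with probability $1-o(1)$. The bound on $\mathbb ES$ makes the oscillation of $\eta$ near $x$ tight as well. Hence, for each fixed $A$,
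$$\mathbb P\big(|D-c_J|+|\xi|\leqslant b\ \text{ on }J\cap[x-A,x+A]\big)=1-o(1).\tag{9}$$

*(c) Truncation.* Let $X$ be a process, possibly dependent on $R$, whose suprema over unit intervals have uniformly bounded moments of each order. Then
$$\mathbb E\sup_{|s|\geqslant A}\big(X(s)-R(s)/2\big)_+^2\leqslant C_X(1+A)^{-1/4}.\tag{10}$$
Indeed, the interval $[j,j+1]$ contributes only if $R(j)\leqslant|j|^{1/20}$, or if $2\sup X+\operatorname{osc}R>|j|^{1/20}$ there. This has probability $O(|j|^{-27/20})$, so Hölder's inequality bounds the contribution by $O(|j|^{-5/4})$.

We apply (10) to multiples of
$$X(s)=|\xi(x+s)|+|QW(x+s)|+|\rho(x+s)-R(s)|.$$

Let $\chi$ be truncation to $[-b,b]$, and define $\widetilde D=(1-\delta)\chi(D-c_J)$ on each block. Define $\xi'$ by
$$\xi-\widetilde D=(1-\delta)\,\chi(\eta+c_J)+\delta\xi'.$$
The sum $\chi(D-c_J)+\chi(\xi-D+c_J)$ lies between $0$ and $\xi$. Thus $|\xi'|\leqslant|\xi|/\delta$, and $\xi'=\xi$ wherever $|D-c_J|+|\xi|\leqslant b$.

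By (9) and (10), the block average of $\mathbb E\,\mathcal E_J(\xi')$ is at most $C+o(1)$. With $J$ the block containing $x$, convexity and (8) give
$$\mathbb E\sup_J\{\omega(\xi-\widetilde D)-\rho\}\leqslant(1-\delta)\,\mathbb E\,\mathcal E_I(\eta)+C\delta+o(1).\tag{11}$$

*(d) Gluing.* Apply the same procedure on every translate of $I$ by a multiple of $|I|$. This defines $\widetilde D=\widetilde D[g+W]$ on $\mathbb R$, with $|\widetilde D|\leqslant b$. Put
$$E_\infty=\mathbb E\sup_{\mathbb R}\{\omega(QW-\widetilde D)-\rho\}.$$
Let $X^*=\sup(X-R/2)$, and let $u$ be the distance from $x$ to the ends of its block. The suprema in $E_\infty$ and in (11) differ by at most $2(b+X^*)$. They coincide if $u>C\ell$ and $R(s)>4(b+X^*)$ for all $|s|\geqslant u/2$.

Now $\mathbb P(\inf_{|s|\geqslant t}R\leqslant8b)\leqslant Cb/\sqrt t$, and $\mathbb E[X^*;X^*>b]=o(1)$ by (10). Averaging over $x$, the expected difference is at most $Cb^2/\sqrt{|J|}+o(1)\leqslant C\delta^2+o(1)$. Hence
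$$E_\infty\leqslant(1-\delta)\,\mathbb E\,\mathcal E_I(\eta)+C\delta+o(1).\tag{12}$$

*(e) Comparison with filters.* We claim that $E_\infty\geqslant-\Gamma^*(\nu)$. The increments of $PW$ are independent of $(g,QW)$, and hence of $(QW,\widetilde D)$. So, for an independent copy $W'$ of $W$,
$$\mathbb E\sup_{[0,m]}\omega(W-\widetilde D)=\mathbb E\sup_{[0,m]}\omega(PW'+QW-\widetilde D).$$
Subtract $\mathbb E\sup_{[0,m]}W$ and let $m\to\infty$. Centre the left side at the maximizer of $\omega W$, and the right side at that of $\omega W'$.

As in Lemma 2.4, the centred path converges to $R$ in total variation on compact intervals, and the maximizer becomes uniform modulo $|I|$, independently of the path. Distant points and uniform integrability are controlled by (10) and Cauchy–Schwarz, because the meander densities are bounded in $L^2$. We obtain
$$-E_\infty=\mathbb E\inf_s\big\{R(s-x)+\omega\widetilde D[g-\omega R(\cdot-x)](s)\big\}.$$

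On each window, $\widetilde D$ is a bounded measurable map from paths modulo polynomials of degree at most $r$ to blockwise continuous functions. Approximate it in probability by Lipschitz maps with the same bound. The right side converges, since only the compact set $\{R(\cdot-x)\leqslant2b\}$ matters.

Now average such a Lipschitz rule over all translations of the grid of windows. The result is a filter. By concavity of the infimum and invariance of $\nu$, averaging does not decrease the right side. This proves the claim. Taking $\delta$ small and then $k$ large in (12) proves the second inequality of the lemma for $\gamma=Q_Ig$.

*(f) Finite support.* We have $|\mathcal E_I(\eta)-\tfrac12\operatorname{osc}\eta|\leqslant C_I$. For large $H$, put $D'=D\,\mathbb 1_{\{\operatorname{osc}D\leqslant H\}}$. Then
$$\mathcal E_I(\xi-D')\leqslant\min\{\mathcal E_I(\xi-D),H\}+(3\operatorname{osc}\xi+2C_I)\mathbb 1_{\{\operatorname{osc}\xi>H/4\}}.$$
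So the lower bound holds, with an arbitrarily small loss, for the bounded Lipschitz functional $\min(\mathcal E_I,H)$.

Approximate $Q_Ig$, in mean square in $H^{r+1}$, by a finitely valued finite wavelet sum. The mean total variation distance between the corresponding laws of the data tends to zero, so both inequalities persist. ∎

*Step 6. The prior.* Fix $\varepsilon>0$. By (7) and continuity, there are an interior $F_0$ with smooth density and a smooth $a_0>0$ such that, with $q=\sigma^2a_0^{-2r-1}$,
$$\|f_0^{(r)}\|_2^2+\int q<L,\qquad\mathbb E(\sigma\sqrt{a_0})(\tau)<\Theta+\varepsilon.\tag{13}$$
Write $\lambda_0,y_0,\mathcal A$ for the objects attached to $F_0$. Choose $\nu$ with $e(\nu)\leqslant1$ and $\Gamma^*(\nu)\leqslant\kappa_r+\varepsilon$.

Put $a=ha_0$, $x(t)=\int_0^tds/a(s)$ and $m=x(T)$. It suffices to work along subsequences on which the fractional part of $\log_2m$ converges. Multiplying $a_0$ by constants tending to $1$, we may then assume that $m/\ell$ is a power of $2$, where $\ell$ is fixed and as large as we wish.

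Let $(\psi_\iota)$ be the orthonormal wavelet basis of $L^2[0,m]$ of Cohen, Daubechies and Vial [5]. Its interior wavelets are the usual ones, and its boundary wavelets have the same regularity and vanishing moments. Call $\iota$ *coarse* if its scale $\ell_\iota$ exceeds $\ell$. The functions
$$e_\iota(t)=\frac{\psi_\iota(x(t))}{\sqrt{(a\lambda_0y_0)(t)}}$$
are orthonormal in $L^2(\lambda_0y_0\,dt)$. We choose their coefficients independently in two groups.

* Split $[0,m]$ into windows of length $|I|$. On each, except the first and last, place an independent copy of the $\gamma$ of Lemma 2.5, with a tolerance below $\varepsilon$ and small compared with the slack in (13).
* For coarse $\iota$, put $\theta_\iota=\ell_\iota^{3/5}\zeta_\iota$. The $\zeta_\iota$ are independent, with density proportional to $(1-\zeta^2/\log^4n)_+^2\exp(-\sqrt{1+\zeta^2})$. Denote the density of $\theta$ by $\varpi$.

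Set
$$v=n^{-1/2}\Big(\sum\theta_\iota e_\iota+\sum\gamma_\iota e_\iota\Big),\qquad\lambda=\lambda_0(1+v),\qquad\Lambda=\int_0^\cdot\lambda.$$
Let $F=\Phi(\Lambda)$, where $\Phi(\Lambda)=1-e^{-\Lambda}$ in (A) and $\Phi(\Lambda)=\Lambda/\Lambda(T)$ in (B). In (A) the hazard after $T$ is fixed. For large $n$ we surely have $\|v\|\leqslant Ch^{r-1/10}\log^2n\leqslant h^{4/5}$.

We check that $F\in\mathcal F$ with probability $1-O(1/n)$. Let $z=\sum\theta_\iota\psi_\iota+\sum\gamma_\iota\psi_\iota$. The energy of its coarse part is at most $C\sum\ell_\iota^{-2r}\theta_\iota^2$, which has mean $O(m\ell^{1/5-2r})$. This sum and the $q$-weighted energy of the fine part are sums of $O(m)$ independent variables with bounded moments. They are therefore within $o(m)$ of their means with probability $1-O(1/n)$.

On that event, $v$ is bounded in $H^r$ and its lower derivatives tend to zero. Leibniz's rule gives
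$$f^{(r)}-f_0^{(r)}=\sqrt q\;z^{(r)}\circ x+o(1)\quad\text{in }L^2,$$
and this difference tends weakly to zero. For large $\ell$, (13) then gives (2).

We may assume $0\leqslant F_n^*\leqslant1$. With $\mu_0=\mathbb E\|V_{F_0}\|$, (3) and (4) imply
$$\sqrt n\inf_{\mathcal F}\Delta_n(F_n^*,\cdot)\leqslant\mu_0-\sqrt n\,\mathbb E\|F_n^*-F\|+o(\sqrt h),\tag{14}$$
where $\mathbb E$ now includes the prior.

*Step 7. The coarse error is nearly independent of the data.* In (B), give the statistician an extra gamma variable with shape $n$ and rate $\Lambda(T)$, independent of the sample given the parameter, and use it as $Y(t)$ for all $t$. In both models the log-likelihood is then $\int\log\lambda\,dN-\int Y\lambda\,dt$, up to a constant. Put $dM=dN-Y\lambda\,dt$ and
$$\hat\theta_\iota=\sqrt n\int e_\iota y_0\Big(\frac{dN}Y-\lambda_0\,dt\Big),\qquad dM^*=\frac{dM}{\sqrt n(1+v)}-\sqrt n\,y_0\Big(\frac{dN}Y-\lambda\,dt\Big).$$
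Given $\gamma$ and the data, $\theta$ has a density $e^{-U}$ on an open box, with $U$ smooth and tending to infinity at the boundary. By orthonormality,
$$\nabla U=\theta-\hat\theta-\Xi,\qquad\Xi_\iota=\int e_\iota\,dM^*+\partial_\iota\log\varpi.$$

Outside the exponentially unlikely event $\{Y(T)=0\}$,
$$dM^*=n^{-1/2}\big((1+v)^{-1}-ny_0/Y\big)\,dM.$$
It follows that $\mathbb E\|M^*\|\leqslant Ch^{4/5}$. In (A) this is Doob's inequality, since $Y(t)$ is binomial with mean $ny_0(t)(1+O(\|v\|))$. In (B), write $M=(N-nF)+(n-Y\Lambda(T))F$, split the integrand as $((1+v)^{-1}-1)+(1-n/Y)$, and use symmetrization and Lévy's inequality for the empirical part.

For a coefficient vector $u$, let
$$\mathcal Su(t)=\sum u_\iota\int_0^t\lambda_0e_\iota=\sum u_\iota\int_0^{x(t)}\beta\psi_\iota,\qquad\beta\circ x=\sqrt{a\lambda_0/y_0}.$$
The function $\beta\mathbb 1_{[0,x(t)]}$ has supremum and total variation $O(\sqrt h)$. So at each scale $\ell'$,
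$$\sum_{\ell_\iota=\ell'}\Big|\int_0^t\lambda_0e_\iota\Big|\leqslant C\sqrt{h\ell'}.$$
Integration by parts gives $|\int e_\iota\,dM^*|\leqslant C\|M^*\|/\sqrt{h\ell_\iota}$. The score of $\zeta_\iota$ is at most $1+4/(\log^2n-|\zeta_\iota|)$ in absolute value, so the largest score has bounded mean. Summing over the coarse scales,
$$\mathbb E\|\mathcal S\Xi\|\leqslant C\ell^{-1/10}\sqrt h+o(\sqrt h),\tag{15}$$
with $C$ independent of $\ell$.

We now use the Hamiltonian flow of hybrid Monte Carlo [8]. Let $w$ be an independent standard Gaussian vector, and solve $\ddot\theta=-\nabla U(\theta)$ with $\theta(0)=\theta$ and $\dot\theta(0)=w$. Conservation of energy makes the solution global. By Liouville's theorem, the joint law of $\theta(s)$, $\gamma$ and the data does not depend on $s$. Variation of constants gives
$$\theta(\pi/2)=\hat\theta+w+\int_0^{\pi/2}\Xi(\theta(s))\cos s\,ds.$$

The map $\Phi-\mathcal A$ is $O(h^{4/5})$-Lipschitz on a uniform ball of radius $O(h^{4/5})$ containing all our $\Lambda$. Extend it to $C[0,T]$, with the same constant, by truncating its argument pointwise. Computing the Bayes risk with $\theta(\pi/2)$ in place of $\theta$, and using (15), we get
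$$\sqrt n\,\mathbb E\|F_n^*-F\|\geqslant\mathbb E\|\mathcal A\mathcal S(w+\gamma)-D_n\|-C\ell^{-1/10}\sqrt h-o(\sqrt h).\tag{16}$$
Here $D_n$ is a function of the data, and $w$ is independent of $(\gamma,D_n)$.

*Step 8. Localization.* Complete $w$ with independent standard Gaussian fine coefficients. These define a Brownian motion $W$ on $[0,m]$, with fine part $QW$, and a copy $V=\mathcal A(\int_0^{x(\cdot)}\beta\,dW)$ of $V_{F_0}$.

We have $\beta'=O(h^{3/2})$ and $\beta''=O(h^{5/2})$. Integrating the fine terms by parts twice gives
$$\mathcal A\mathcal S(w+\gamma)=V+\sigma\sqrt a\;(\gamma-QW)\circ x,$$
up to an error of expected norm $o(\sqrt h)$. Likewise, over intervals of length $O(h)$, the increments of $V$ equal $\sigma\sqrt a$ times those of $W\circ x$, with a uniform error of mean $o(\sqrt h)$.

Bound the norm in (16) from below by using only the sign $\omega$ of $V(\tau)$ and the window $I$ containing $x(\tau)$. Let $t_I$ be a point with $x(t_I)\in I$. Up to $o(\sqrt h)$ in mean, the resulting bound is
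$$\|V\|+(\sigma\sqrt a)(t_I)\,\sup_I\{\omega(\gamma-\hat\gamma_I)-\rho_n\}.$$
Here $\hat\gamma_I$ is a function of the data, and $\rho_n$ is obtained by applying $P$ to $(\|V\|-\omega V)/(\sigma\sqrt a)(\tau)$ in the variable $x$. In the two extreme windows use only the point $\tau$. Beyond $\|V\|$, they contribute $o(\sqrt h)$, because $\omega D_n(\tau)$ has conditional mean zero given $\tau$.

Given the window, $x(\tau)$ is asymptotically uniform, since $\tau$ has a density. By Lemma 2.4, the conditional law of $\rho_n$ given the window converges to that of $\rho$, after translation, in mean Wasserstein distance for the uniform norm on $I$. The supremum is $1$-Lipschitz in $\rho_n$, whatever $\hat\gamma_I$ is. So the expectation on the right of (16) is at least
$$\mu_0+\sum_I\mathbb P(x(\tau)\in I)\,(\sigma\sqrt a)(t_I)\;\mathbb E\,\mathcal E_I(\gamma-\hat\gamma_I)-o(\sqrt h).\tag{17}$$

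In the term for $I$, reveal $\theta$ and the fine coefficients in all other windows. What remains is an experiment with finitely many parameters. Each multiplies a base intensity $\lambda_0(1+o(1))$ by a factor $1+u$, where
$$u=(1+o(1))\,n^{-1/2}\sum\gamma_\iota e_\iota=O(h^r).$$
Its log-likelihood ratio is $\int u\,dM-(\tfrac12+o(1))\int u^2dN$. By orthonormality and Lindeberg's theorem, these ratios converge jointly to those of the Gaussian experiment in Lemma 2.5, uniformly in $I$ and in the revealed values.

The minimal posterior loss is a Lipschitz function of the posterior probabilities. Hence the Bayes risks converge, and
$$\mathbb E\,\mathcal E_I(\gamma-\hat\gamma_I)\geqslant-\kappa_r-2\varepsilon-o(1).$$
By (13), (14), (16) and (17), the upper limit in the theorem is at most $(\kappa_r+2\varepsilon)(\Theta+\varepsilon)+C\ell^{-1/10}$. Let $\ell\to\infty$ and then $\varepsilon\to0$.

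Finally, using only $\mathcal E_I\geqslant-C(\ell)$ in (17) shows that this upper limit is finite. Step 4 then gives $\kappa_r<\infty$. ∎

### Proof of Proposition 2.3

Write $a=a_n$ and $K_a=K(\cdot/a)/a$. Fix an interior $F_0$ and let $V=V_{F_0}$. Choose a small $\phi\in C_c^\infty(-1,1)$ with $K*\phi(0)>\phi(0)$. For $t_0\in[3a,T-3a]$ and large $n$, both
$$F_\pm=F_0\pm a^{r+1/2}\phi\big((\cdot-t_0)/a\big)$$
belong to $\mathcal F$. Their biases, multiplied by $\sqrt n$, are $\eta_0\pm\eta$, where $\eta$ is supported within $2a$ of $t_0$ and $\eta(t_0)=c\sqrt n\,a^{r+1/2}$.

By (3), (4), convexity and the symmetry of $V$, the average of the two risks, multiplied by $\sqrt n$, is at least
$$\mathbb E\sup_{[a,T-a]}|K_a*V+\eta|-C\sqrt a-Cn^{-1/2}\log^2n.$$
Shrinking $\eta$ does not increase this expectation. So we may take $\eta(t_0)=b=\min\{b_0,c\sqrt n\,a^{r+1/2}\}$, with $b_0$ a small constant.

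Let $\tau'$ be the point of $[a,T-a]$ nearest to $\tau$. Evaluate at $\tau'$ with sign $\omega$, and at $t_0$ with sign $+$. By Lemma 2.4(i), the expectation is at least
$$\mathbb E\|V\|+\tfrac b2\,\mathbb P\big(V(t_0)\geqslant\|V\|-b/2,\ |t_0-\tau|\geqslant3a\big)-C\sqrt a.$$
If $b^2\geqslant3a$, Lemma 2.4(ii) at scale $b^2$ shows that the integral of this probability over $t_0$ is at least $cb^2$. If $b^2<3a$, then $b^3\leqslant C\sqrt a$. In both cases,
$$\sqrt n\inf_{\mathcal F}\Delta_n\leqslant C\sqrt a-cb^3+Cn^{-1/2}\log^2n.$$
For small $a$, the difference $C\sqrt a-cb^3$ is negative unless $a\leqslant Cn^{-3/(6r+2)}$. This gives the result. ∎
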